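\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{boxtheorem}[theorem]{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\tcolorboxenvironment{boxtheorem}{colback=red!8,colframe=black}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hgt}{\mathtt{ht}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Margin without Privacy in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, a margin makes linear classification dimension-free in three senses: statistically, online, and under differential privacy. For other norms the first two are well understood. We ask whether the third follows from the second, as it does for total binary classes.

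The answer is no. For every $r>2$ we construct a Banach space whose dual satisfies Clarkson's inequality with exponent $r$. In this space margin $\gamma$ is learnable online with at most $(2/\gamma)^r$ mistakes, yet no finite sample suffices for approximately private learning, at any margin $\gamma<1$. The condition $r>2$ is sharp, since $r=2$ forces a Hilbert space. The proof starts from concepts defined by balls in a graph, which are online learnable by the triangle inequality. We show that they are not privately learnable, and then embed them into a Banach space with almost no loss of margin.

We also show that the classical spaces behave well: for $1<p<\infty$, margin classification in $\ell_p$ and in the Schatten class $S_p$ is learnable under pure privacy with no dependence on the dimension.
\end{abstract}

\section{Introduction}

A Euclidean halfspace with margin $\gamma$ can be learned from about $1/\gamma^2$ examples, whatever the dimension. The Perceptron learns it online with $1/\gamma^2$ mistakes, and a differentially private algorithm learns it from $\tilde O(1/\gamma^2)$ examples \cite{NUZ}. The agreement between the last two facts fits a general law: a total binary class is privately learnable exactly when it is online learnable \cite{ALMM,BLM}.

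Margin classes are partial, however, and the law does not cover them. Alon, Hanneke, Holzman and Moran \cite{AHHM} asked whether it extends to partial classes. Privacy does imply online learnability \cite{FHMST}, but the converse was recently refuted by combinatorial examples \cite{MSY}. These examples do not address linear classification with margin, the standard motivation for partial classes, where convexity is available and might restore the law. This leaves the following question.
\begin{center}
\textbf{If linear classification with margin is online learnable in a Banach space,\\ must it be privately learnable?}
\end{center}

Our approach comes from Ashlagi, Livni, Moran and Waknine \cite{ALMW}. They observed that concepts defined by metric balls become learnable through the triangle inequality alone once the margin is large. They also treated embeddings into Banach spaces as reductions between learning problems, and proved that some learnable classes admit none. We use the reduction in the other direction. We find a class of metric balls that is hard for private learners, and build a Banach space around it.

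The class is simple. Let $G=(V,E)$ be a graph of girth larger than $4R$, with a sign $\sigma(e)\in\{\pm1\}$ on each edge. For nearby vertices, write $\sigma(x,x')$ for the product of the signs along the shortest path between them. A center $c\in V$ and a sign $s$ define the concept
\begin{equation}\label{eq:class}
h_{c,s}(x)=\begin{cases}s\cdot\sigma(c,x)& d(c,x)\le R,\\ \star& d(c,x)>R,\end{cases}
\end{equation}
where $\star$ means undefined. Denote this class by $\H_{G,R}$. In the double cover of $G$ determined by the signs, such a concept is positive on one ball and negative on a distant twin ball.

One example is enough to learn $\H_{G,R}$. After seeing $(x,y)$, the triangle inequality places every later point $x'$ within distance $2R$ of $x$. The closed walk $c\to x\to x'\to c$ is shorter than the girth, so the label of $x'$ is $y\cdot\sigma(x,x')$. An online learner therefore makes at most one mistake.

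This rule exposes the example $x$. We show that in an expander some exposure is unavoidable. An accurate hypothesis induces a height function on the vertices that decreases in almost every direction. If the examples are placed along a random walk, then the highest vertex of the walk lies between the first example and the last (Figure~\ref{fig:walk}). Finding such a point privately is known to require a sample size that grows with $R$.

\begin{figure}[ht]
\caption{The highest vertex of the walk lies between the examples}\label{fig:walk}
\centering
\begin{tikzpicture}[scale=0.95]
\draw[thick] (1,0)--(8,0);
\foreach \i/\h in {1/0,2/0.4,3/0.9,4/1.5,5/1.1,6/0.8,7/0.3,8/0}{
  \draw[line width=5pt,blue!25] (\i,0)--(\i,\h);
  \fill (\i,0) circle (2pt);}
\foreach \i/\k in {3/1,5/2,6/3}{
  \draw (\i,0)--(\i,-0.7);
  \fill[red] (\i,-0.7) circle (2pt);
  \node[below] at (\i,-0.7) {$x_{\k}$};}
\node[below] at (1,0) {$v_1$};
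\node[below] at (8,0) {$v_R$};
\node[above] at (4,1.5) {output};
\end{tikzpicture}
\end{figure}

\paragraph{From Metric Spaces to Linear Spaces.}
It remains to make this class linear. A Hilbert space cannot serve, because there margin implies private learnability. The space $\ell_1$ contains every finite class, but it is not learnable. We need a space between the two.
\begin{center}
\textbf{How close to Euclidean can a norm be while containing $\H_{G,R}$ with a large margin?}
\end{center}
When closeness is measured by Clarkson's inequality, it can be arbitrarily close. For any exponent $r>2$ and any margin $\gamma<1$, the class embeds as soon as the girth is large enough. This gives a Banach space whose mistake bound is nearly that of the Perceptron, and in which private learning is impossible.

\section{Background \& Problem Setup}

\paragraph{Partial concepts and margin.}
A partial concept on a set $V$ is a map $V\to\{-1,1,\star\}$. A sequence or distribution of labeled examples is \emph{realizable} by a class if some concept in the class is defined and correct on it (almost surely). For a real Banach space $\B$, the examples are points of the unit ball $\B_1$. They are \emph{$\gamma$-realizable} if some $w$ in the dual unit ball $\B^*_1$ satisfies $y\cdot w(x)>\gamma$ on all of them.

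\paragraph{Private learnability.}
A randomized algorithm $\A$ is $(\eps,\delta)$-private if
\[
\Pr[\A(S)\in O]\le e^\eps\Pr[\A(S')\in O]+\delta
\]
for all events $O$ and all samples $S,S'$ that differ in one example. Privacy is \emph{pure} if $\delta=0$.

For lower bounds we use a deliberately weak requirement. A \emph{private learner with $m$ examples} is a $(1,10^{-4}m^{-2})$-private algorithm that, on every realizable distribution, outputs with probability at least $7/8$ a classifier of error at most $1/4$. It may be improper and computationally unbounded. A space is \emph{privately $\gamma$-learnable} if such a learner exists for its $\gamma$-realizable distributions, for some $m$. The usual definitions, with negligible $\delta$, imply this one.

We use the following known results. An \emph{interior point} of $(a_1,\dots,a_n)\in[R]^n$ is an integer between $\min_i a_i$ and $\max_i a_i$.

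\begin{theorem}[Interior points and subsampling \cite{BNSV}]\label{thm:bnsv}\
\begin{enumerate}
\item If a $(1/5,\,1/(50n^2))$-private algorithm finds an interior point of every input in $[R]^n$ with probability at least $3/4$, then $n=\Omega(\log^*R)$.
\item Let $\A$ be $(\eps,\delta)$-private on $m$ inputs, with $\eps\le1$, and let $n\ge2m$. Running $\A$ on $m$ entries drawn with replacement from $n$ inputs is $(6\eps m/n,\ e^{6\eps m/n}\cdot 4m\delta/n)$-private.
\end{enumerate}
\end{theorem}

\begin{theorem}[Euclidean margins \cite{NUZ}]\label{thm:nuz}
In Euclidean space of any finite dimension, $\gamma$-realizable distributions can be learned to error $\zeta$ by an $(\eps,0)$-private algorithm from $\tilde O(1/(\zeta\eps\gamma^2))$ examples. The hidden factors are polylogarithmic in $1/\gamma$, $1/\eps$, $1/\zeta$ and the inverse failure probability.
\end{theorem}

\paragraph{Embeddings.}
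We use a single-scale version of the embeddings of \cite{ALMW}. A partial class $\H$ on $V$ \emph{embeds into $\B$ with margin $\gamma$} if there are maps $\Phi:V\to\B_1$ and $\Psi:\H\to\B_1^*$ with
\[
h(x)\cdot\Psi(h)\big(\Phi(x)\big)>\gamma\qquad\text{whenever }h(x)\ne\star .
\]
Applying $\Phi$ to each example turns a private learner for $\B$ at margin $\gamma$ into a private learner for $\H$ with the same sample size.

\paragraph{Clarkson spaces.}
For $r\ge2$, we call $\B$ an \emph{$r$-Clarkson space} if all $w,w'\in\B^*$ satisfy
\begin{equation}\label{eq:clarkson}
\norm{\frac{w+w'}2}^r+\norm{\frac{w-w'}2}^r\le\frac{\norm{w}^r+\norm{w'}^r}2 .
\end{equation}
Clarkson \cite{Clarkson} proved this for $\B^*=\ell_r$. It makes $\B^*$ uniformly convex, and it gives a mistake bound by a standard argument.

\begin{prop}[Mistake bound]\label{prop:online}
In an $r$-Clarkson space, some online learner makes at most $(2/\gamma)^r$ mistakes on every $\gamma$-realizable sequence.
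\end{prop}

The proof appears in Section~\ref{sec:banachproofs}. Since the VC dimension of a partial class is at most its mistake bound, these spaces are also PAC learnable at every margin \cite{AHHM}.

\paragraph{Signed graphs.}
Write $A$ for the adjacency matrix of $G$, and $A_\sigma$ for the matrix with entry $\sigma(e)$ at each edge $e$. Shortest paths of length less than half the girth are unique. A closed walk shorter than the girth stays in a tree, so the product of its signs is $1$.

\begin{theorem}[Signed expanders \cite{LPS,BL}]\label{thm:exp}
For infinitely many $q$ there are finite $q$-regular graphs of arbitrarily large girth in which the second largest eigenvalue of $A$ is at most $2\sqrt q$. Every graph of maximum degree $q$ has a signing with $\norm{A_\sigma}\le C\sqrt{q\log^3q}$, where $C$ is an absolute constant.
\end{theorem}

\section{Related Work}

\subsection{Margin Classification in Banach Spaces}
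Statistical learnability with margin is governed by Rademacher type \cite{Gurvits,MS}, and online learnability by martingale type and uniform convexity \cite{SST}. Ashlagi et al.\ \cite{ALMW} used the resulting polynomial rates to rule out Banach embeddings of certain learnable classes. They did not consider privacy. Our results show that the conditions governing statistical and online learning do not govern private learning.

\subsection{Private and Online Learning beyond Total Classes}
The closest earlier result is due to Moran, Shlimovich and Yan \cite{MSY}. From cliques in random graphs they build a partial class of Littlestone dimension one that is not privately learnable. An explicit class with these properties is credited to D'Ambrosio in \cite{NG}. Thus the existence of a separating partial class is known. What is new here is a separating class that is \emph{linear}: it is the full dual ball of a Banach space, online learnable at every margin with a polynomial mistake bound. Our hard class and its analysis differ from those of \cite{MSY}, and are chosen to make the embedding possible.

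For real-valued classes, Golowich \cite{Golowich} proved private learnability under a sublinear growth condition on the sequential fat-shattering dimension. The linear classes of infinite-dimensional spaces do not meet that condition.

\subsection{Private Learning with a Margin}
Dimension-free private learners are known for Euclidean margins \cite{NUZ,BMS}. Pure private learning is closely tied to one-way communication \cite{FX}, and Andoni, B{\l}asiok and Filtser \cite{ABF} gave one-way protocols for inner products in $\ell_p$ and other symmetric norms, at a cost polylogarithmic in the dimension. We know of no earlier dimension-free private learner for $\ell_p$ or $S_p$ with $p\neq2$.

\subsection{Geometric Tools}
Haagerup \cite{Haagerup} showed that $e^{-\lambda d(x,y)}$ is positive definite on a tree. Charikar, Makarychev and Makarychev \cite{CMM} exploited the fact that small subsets of a graph of large girth inherit such structure. Our norm is an integral over scales, in the manner of real interpolation \cite{LP}, and we use the familiar majority polynomials for amplification. The splitting of a pairing into a Hilbertian part and a small error, used for $\ell_p$ and $S_p$, comes from complex interpolation; see Pisier \cite{Pisier}.

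\section{Main Results}

\subsection{Private Learnability in Metric Spaces}

We first make the example of the introduction precise.

\begin{boxtheorem}[Balls Are Not Privately Learnable]\label{thm:metric}
For every $R\ge2$ there is a degree $q$, and there are $q$-regular signed graphs $G$ of arbitrarily large girth, such that:
\begin{enumerate}
\item $\H_{G,R}$ is online learnable with one mistake.
\item Every private learner for $\H_{G,R}$ uses $\Omega(\log^*R)$ examples.
\end{enumerate}
\end{boxtheorem}

The order of the quantifiers matters. The degree depends only on $R$, and the girth remains free. The embedding below uses this freedom. The proof is in Section~\ref{sec:metricproof}.

\subsection{Private Learnability in Banach Spaces}

Our main result locates exactly the exponents at which Clarkson's inequality guarantees privacy.

\begin{boxtheorem}[A Dichotomy for Private Linear Classification]\label{thm:main}
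Let $r\ge2$. Every $r$-Clarkson space is online learnable at every margin $\gamma$, with at most $(2/\gamma)^r$ mistakes. For private learning:
\begin{enumerate}
\item If $r=2$, every finite-dimensional $r$-Clarkson space is privately $\gamma$-learnable from $\tilde O(1/\gamma^2)$ examples, whatever its dimension.
\item If $r>2$, there is a separable $r$-Clarkson space that is not privately $\gamma$-learnable for any $\gamma\in(0,1)$.
\end{enumerate}
\end{boxtheorem}

Item 2 answers the first question of the introduction. The failure is already visible in finite dimensions: for every $\gamma$ and $m$, some finite-dimensional $r$-Clarkson subspace has no private learner with $m$ examples.

\subsubsection{Embedding balls into Clarkson spaces}

Item 2 follows by combining Theorem~\ref{thm:metric} with the next result.

\begin{boxtheorem}[Linearizing Balls]\label{thm:embed}
Let $r>2$, $\gamma\in(0,1)$ and $R,q\ge2$. For every finite signed graph $G$ with maximum degree at most $q$ and sufficiently large girth, depending only on $r,\gamma,R,q$, the class $\H_{G,R}$ embeds with margin $\gamma$ into a finite-dimensional $r$-Clarkson space.
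\end{boxtheorem}

The natural candidate is the kernel $\sigma(x,y)e^{-\lambda d(x,y)}$. For a small rate $\lambda$ it has a large margin, but it is positive definite only on sets small enough to lie in a forest. For a large rate it is positive definite everywhere, but it has almost no margin.

We connect the two regimes gradually. We construct one profile that is close to a slow exponential, and that can also be approximated by combinations of faster and faster exponentials, with coefficients that grow much more slowly than the error shrinks. Each set $S$ then receives a Euclidean norm, built from the rates that are safe at size $|S|$. These norms increase with $S$, and the concepts have norm at most a small power of $|S|$. Averaging over random sets merges them into a single norm satisfying \eqref{eq:clarkson}. The full proof is in Section~\ref{sec:embedproof}.

\subsubsection{The classical spaces}

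Let $S_p^n$ be the space of real $n\times n$ matrices, normed by the $\ell_p$ norm of the singular values, and let $1/p+1/p'=1$.

\begin{boxtheorem}[Dimension-Free Privacy in $\ell_p$ and $S_p$]\label{thm:classical}
Let $1<p<\infty$ and $\bar p=\max(p,p')$. In $\ell_p^n$ and in $S_p^n$, $\gamma$-realizable distributions can be learned to error $\zeta$ by an $(\eps,0)$-private algorithm from
\[
\tilde O\big((2/\gamma)^{\bar p}/(\zeta\eps)\big)
\]
examples, independently of $n$.
\end{boxtheorem}

For $p\le2$ the exponent is optimal even without privacy, since $k$ basis vectors are shattered at every margin below $k^{-1/p'}$. Taking $p'=r$ shows how little the mistake bound reveals. The space $\ell_p$ and the space of Theorem~\ref{thm:main} satisfy the same Clarkson inequality. In the first, privacy leaves the exponent of $1/\gamma$ unchanged. In the second, it is impossible.

We do not characterize the privately learnable Banach spaces. In particular, we do not know whether a mistake bound of exactly $O(1/\gamma^2)$ suffices.

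\section{Proofs}

\subsection{Proof of the lower bound for balls}\label{sec:metricproof}

By Theorem~\ref{thm:exp} we may fix $q\ge(24R)^2$ so large that the signed expanders given there satisfy $4\norm{A_\sigma}^2/q^2\le1/(2\sqrt q)$. Let $G$ be any one of them with girth larger than $4R$, and put $\Delta=3\sqrt q$.

\begin{lemma}[Heights]\label{lem:height}
For every $h:V\to\{\pm1\}$ there is a function $\hgt:V\to\{0,1,2,\dots\}$ such that:
\begin{enumerate}
\item[(a)] $\hgt(v)>0$ whenever $|(A_\sigma h)(v)|\ge q/2$;
\item[(b)] distinct vertices of positive height have distinct heights;
\item[(c)] every vertex has at most $\Delta$ neighbors of strictly larger height.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e(W)$ count the edges inside $W\subseteq V$. Splitting $1_W$ into a constant vector and an orthogonal part gives
\begin{equation}\label{eq:sparse}
2e(W)=1_W^\top A1_W\le\frac{q|W|^2}{|V|}+2\sqrt q\,|W|\le\Delta|W|\qquad\text{if }|W|\le\frac{|V|}{\sqrt q}.
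\end{equation}
Let $U=\{v:|(A_\sigma h)(v)|\ge q/2\}$. Since $\norm{A_\sigma h}_2^2\le\norm{A_\sigma}^2|V|$, we have $|U|\le|V|/(2\sqrt q)$. If $U$ is empty, take $\hgt=0$.

Otherwise, start from $U$ and repeatedly add a vertex with more than $\Delta$ neighbors in the current set. If this produced a set $W$ of size $2|U|$, we would have $2e(W)>2\Delta|U|=\Delta|W|$, contradicting \eqref{eq:sparse}. So the process stops at a set $\bar U$ with $|\bar U|<2|U|$. Each vertex outside $\bar U$ has at most $\Delta$ neighbors in $\bar U$. Give these vertices height $0$.

By \eqref{eq:sparse}, every nonempty subset of $\bar U$ contains a vertex with at most $\Delta$ neighbors in that subset. Remove such vertices from $\bar U$ one at a time, and give height $i$ to the $i$-th vertex removed. Properties (a)--(c) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Item 1 was proved in the introduction. For item 2, let $\A$ be a private learner with $m$ examples. Define an algorithm $\A'$ on inputs $(a_1,\dots,a_m)\in[R]^m$ as follows.
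\begin{enumerate}
\item Draw $(v_1,s_1)$ uniformly from $V\times\{\pm1\}$. For $j<R$, let $v_{j+1}$ be a uniform neighbor of $v_j$, and let $s_{j+1}=s_j\sigma(v_j,v_{j+1})$.
\item Independently for each $i$, let $x_i$ be a uniform neighbor of $v_{a_i}$, and let $y_i=s_{a_i}\sigma(v_{a_i},x_i)$.
\item Run $\A$ on these examples to obtain $h$, and compute $\hgt$ from $h$ by a fixed rule as in Lemma~\ref{lem:height}.
\item Output an index $j\in[R]$ maximizing $\hgt(v_j)$.
\end{enumerate}
The walk does not depend on the input. Given the walk, changing one $a_i$ affects only one example. Hence $\A'$ is $(1,10^{-4}m^{-2})$-private.

Let $n=30m$, and let $\A''$ run $\A'$ on $m$ entries drawn with replacement from an input $z\in[R]^n$. By Theorem~\ref{thm:bnsv}(2), $\A''$ is $(1/5,\delta)$-private with
\[
\delta=e^{1/5}\cdot\frac4{30}\cdot\frac{900}{10^4n^2}\le\frac1{50n^2}.
\]
We show that $\A''$ finds an interior point of $z$ with probability at least $3/4$. Theorem~\ref{thm:bnsv}(1) then gives $m=\Omega(\log^*R)$.

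\emph{Some vertex of the walk has positive height.} Given the walk, the examples are independent draws from the following distribution $\D$: choose an entry $j$ of $z$ uniformly, choose a uniform neighbor $x$ of $v_j$, and label it $s_j\sigma(v_j,x)$. This label is $s_1$ times the product of the signs along a walk of length at most $R$ from $v_1$ to $x$. So $\D$ is realized by $h_{v_1,s_1}$. With probability at least $7/8$ the error of $h$ is at most $1/4$, and then
\[
\frac12\le\E_{(x,y)\sim\D}[y\,h(x)]=\frac1n\sum_{i=1}^n\frac{s_{z_i}(A_\sigma h)(v_{z_i})}{q}.
\]
By property (a), some $v_j$ has positive height.

\emph{Heights do not increase away from the examples.} Condition on the sampled entries, and let $a=\min_ia_i$ and $b=\max_ia_i$. The sequence $(v_j,s_j)$ is a stationary reversible Markov chain. The hypothesis $h$ depends only on the states with $a\le j\le b$ and on independent randomness. So, given these states and $h$, both $v_b,v_{b+1},\dots,v_R$ and $v_a,v_{a-1},\dots,v_1$ are simple random walks. By property (c), the probability that one of their steps increases the height is at most $R\Delta/q\le1/8$.

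With probability at least $3/4$, some height on the walk is positive and no such step increases the height. By property (b), each of these steps then either lowers the height strictly or stays at height $0$. Every maximizer therefore lies in $[a,b]$, and is an interior point of $z$.
\end{proof}

\subsection{Proof of the embedding theorem}\label{sec:embedproof}

Fix $r>2$ and put $\alpha=1-2/r\in(0,1)$. We need three lemmas. The first turns a monotone family of quadratic forms into a norm. For the forms $T_S(f)=\sum_{x\in S}f(x)^2$, the construction returns the $\ell_r$ norm.

\begin{lemma}[A norm from monotone forms]\label{lem:norm}
Let $V$ be finite, and let $(T_S)_{S\subseteq V}$ be positive semidefinite quadratic forms on $\R^V$. Assume that $T_\emptyset=0$, that $T_S\le T_{S'}$ whenever $S\subseteq S'$, and that $T_{\{x\}}(f)\ge f(x)^2/b^2$ for all $x$ and $f$. Then there is a norm on $\R^V$ that satisfies \eqref{eq:clarkson} and has the following properties.
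\begin{enumerate}
\item $|f(x)|\le b\norm f$ for all $x$ and $f$.
\item If $a_0,a_1\ge0$ and $T_S(f)\le a_0+a_1|S|^{\alpha/2}$ for all nonempty $S$, then $\norm f^2\le a_0+C_ra_1$, where $C_r$ depends only on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonnegative measure $\nu$ on $V$, let $S(\nu)$ contain each $x$ independently with probability $1-e^{-\nu(x)}$. Put $Z=\int_0^\infty(1-e^{-\tau})\tau^{-1-\alpha}\,d\tau<\infty$, and define
\[
Q_\nu(f)=\frac1Z\int_0^\infty\E\big[T_{S(\tau\nu)}(f)\big]\frac{d\tau}{\tau^{1+\alpha}},
\qquad
\norm f^2=\sup_\mu Q_\mu(f),
\]
where $\mu$ ranges over probability measures on $V$.

For such $\mu$ we have $\Pr[S(\tau\mu)\ne\emptyset]=1-e^{-\tau}$, so $Q_\mu(f)\le T_V(f)<\infty$. A point mass at $x$ gives $Q_\mu=T_{\{x\}}$. This proves item 1 and shows that $\norm\cdot$, a supremum of seminorms, is a norm.

Next, $\E|S(\tau\mu)|\le\tau$. Using $|S|^{\alpha/2}\le|S|$ and Jensen's inequality, we get $\E|S(\tau\mu)|^{\alpha/2}\le\min(\tau,\tau^{\alpha/2})$. Integrating gives item 2 with $C_r=\big(\frac1{1-\alpha}+\frac2\alpha\big)/Z$.

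It remains to prove \eqref{eq:clarkson}. A change of variables gives $Q_{s\nu}=s^\alpha Q_\nu$. If $\nu\le\nu'$, the random sets can be coupled so that $S(\tau\nu)\subseteq S(\tau\nu')$, and hence $Q_\nu\le Q_{\nu'}$. Let $f=(w+w')/2$ and $g=(w-w')/2$. For probability measures $\mu,\mu'$ and $s\in[0,1]$, put $\nu=(1-s)\mu+s\mu'$. The parallelogram law for $Q_\nu$ gives
\[
(1-s)^\alpha Q_\mu(f)+s^\alpha Q_{\mu'}(g)\le Q_\nu(f)+Q_\nu(g)=\frac{Q_\nu(w)+Q_\nu(w')}2\le\frac{\norm w^2+\norm{w'}^2}2 .
\]
Take suprema over $\mu$ and $\mu'$. Unless $f=g=0$, choose $s=\norm g^r/(\norm f^r+\norm g^r)$. Since $r\alpha+2=r$, the left side becomes $(\norm f^r+\norm g^r)^{2/r}$. Raising both sides to the power $r/2$ and using convexity gives \eqref{eq:clarkson}.
\end{proof}

For an integer $L$ less than half the girth and a rate $\lambda>0$, define
\[
K_\lambda(x,y)=\begin{cases}\sigma(x,y)\,e^{-\lambda d(x,y)}&d(x,y)\le L,\\0&d(x,y)>L.\end{cases}
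\]

\begin{lemma}[Positivity]\label{lem:psd}\
\begin{enumerate}
\item If $\lambda\ge\ln(2q)$, then $K_\lambda$ is positive semidefinite on $V$.
\item If the girth exceeds $LM^2$, then $K_\lambda+Me^{-\lambda L}I$ is positive semidefinite on every set of at most $M$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, the diagonal entries equal $1$, and the absolute values of the other entries in a row sum to at most $\sum_{j\ge1}q^j(2q)^{-j}=1$.

For item 2, let $|S|\le M$. Let $F$ be the union of $S$ and all shortest paths of length at most $L$ between its points. It has at most $LM^2$ edges, so it is a forest. Root each of its trees and put a standard Gaussian variable at the root. For a child $y$ of $x$, set
\[
\xi_y=\sigma(x,y)e^{-\lambda}\xi_x+\sqrt{1-e^{-2\lambda}}\;\xi'_y,
\]
where all root variables and all $\xi'_y$ are independent standard Gaussians. The covariance of $\xi_x$ and $\xi_y$ is the product of the factors $\sigma(e)e^{-\lambda}$ along the path between them in $F$, and is zero if there is no such path.

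For $x,y\in S$ with $d(x,y)\le L$, this covariance equals $K_\lambda(x,y)$. For all other pairs in $S$ it has absolute value at most $e^{-\lambda L}$, while $K_\lambda(x,y)=0$. So on $S$ the matrix $K_\lambda$ is within $Me^{-\lambda L}$ of a covariance matrix in operator norm.
\end{proof}

\begin{lemma}[Raising the rates]\label{lem:rates}
Let $B\ge2$ be an integer and put $M_k=B^{2^{k+1}}$. There are finite sums $P_k(u)=\sum_ic_{k,i}e^{-\lambda_{k,i}u}$, for $k\ge0$, with $P_0(u)=e^{-u}$ and $P_k(0)=1$, such that:
\begin{enumerate}
\item $\lambda_{k,i}\ge1+k/(2B)$ for all $i$;
\item $W_k:=\sum_i|c_{k,i}|$ satisfies $W_0=1$ and $1\le W_k\le81^{2^k}$;
\item $|P_k(u)-P_{k'}(u)|\le2/M_k$ for all $k'\ge k$ and $u\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\ge1$, write $\rho=e^{-u/(2Bn)}$ and define
\[
\chi_n(u)=\Pr[\mathrm{Bin}(2n,\rho)\ge n]=\sum_{i=n}^{2n}\binom{2n}i\rho^i(1-\rho)^{2n-i}.
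\]
Then $0\le\chi_n\le1$ and $\chi_n(0)=1$. As a polynomial in $\rho$, $\chi_n$ is divisible by $\rho^n=e^{-u/(2B)}$, and the absolute values of its coefficients sum to at most $\sum_i\binom{2n}i2^{2n-i}\le9^n$. Set
\[
P_k(u)=e^{-u}\prod_{j=1}^k\chi_{2^j}(u).
\]
Rates add under multiplication, and coefficient sums are submultiplicative. This gives items 1 and 2, where $W_k\ge P_k(0)=1$.

A union bound over sets of $n$ failures gives $1-\chi_n(u)\le4^n(1-\rho)^n\le(2u/(Bn))^n$. Since $e^{-u}u^n\le(n/e)^n$, we obtain $e^{-u}(1-\chi_n(u))\le B^{-n}$. Hence
\[
0\le P_k(u)-P_{k'}(u)\le\sum_{j>k}e^{-u}\big(1-\chi_{2^j}(u)\big)\le\sum_{j>k}B^{-2^j}\le\frac2{M_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
\emph{Parameters.} Choose the following in order.
\begin{itemize}
\item $\eta\in(0,1/5]$ with $(1-2\eta)\big/\big((1+2\eta)\sqrt{1+(5+C_r)\eta}\,\big)>\gamma$, and $t=R/\eta$.
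\item An integer $B$ with $B^{\alpha/2}\ge3\cdot10^4/\eta^2$. In particular $2/\sqrt{M_k}\le\eta$ for all $k$.
\item An integer $k^*\ge1$ with $(1+k^*/(2B))/t\ge\ln(2q)$, and $M=M_{k^*-1}+1$.
\item An integer $L\ge R$ with $Me^{-L/t}\le\eta$.
\end{itemize}
Assume that the girth exceeds $LM^2$. For $c\in V$ define
\[
f_c(x)=\begin{cases}\sigma(c,x)\,P_{k^*}\big(d(c,x)/t\big)&d(c,x)\le L,\\0&d(c,x)>L.\end{cases}
\]
By Lemma~\ref{lem:rates}(3) with $k=0$,
\begin{equation}\label{eq:value}
\sigma(c,x)f_c(x)\ge e^{-R/t}-2/M_0\ge1-2\eta\qquad\text{whenever }d(c,x)\le R .
\end{equation}

\emph{The forms.} For $0\le k\le k^*$ put
\[
\tilde K_{k,i}=K_{\lambda_{k,i}/t}+\eta I,
\qquad
\Gamma_k=\sum_i\frac{|c_{k,i}|}{W_k}\tilde K_{k,i}+\eta I .
\]
All rates $\lambda_{k,i}/t$ are at least $1/t$, and those with $k=k^*$ are at least $\ln(2q)$. By Lemma~\ref{lem:psd}, every $\tilde K_{k,i}$ is positive semidefinite on sets of size at most $M$, and every $\tilde K_{k^*,i}$ is positive semidefinite on $V$.

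Define the \emph{level} $k(S)$ of a nonempty set $S$ to be the least $k<k^*$ with $|S|\le M_k$, or $k^*$ if there is none. Then for all $k\ge k(S)$ and $c\in V$, the matrices $\tilde K_{k,i}$ are positive semidefinite on $S\cup\{c\}$, and $\Gamma_k$ is positive definite on $S$. With weights $\omega_0=1$ and $\omega_k=\eta2^{-k}$ for $k\ge1$, define $T_\emptyset=0$ and
\[
\Gamma^S=\sum_{k=k(S)}^{k^*}\omega_k\Gamma_k,
\qquad
T_S(f)=\max_{0\ne a\in\R^S}\frac{\langle a,f\rangle^2}{a^\top\Gamma^Sa}.
\]
Here vectors in $\R^S$ are extended by zero. Thus $T_S$ is the quadratic form given by the inverse of the $S\times S$ block of $\Gamma^S$.

If $S\subseteq S'$ then $k(S)\le k(S')$. For $a\in\R^S$, passing from $a^\top\Gamma^Sa$ to $a^\top\Gamma^{S'}a$ only deletes nonnegative terms. Hence $T_S\le T_{S'}$. The diagonal entries of $\Gamma^{\{x\}}$ are at most $(1+\eta)(1+2\eta)$, so $T_{\{x\}}(f)\ge f(x)^2/(1+2\eta)^2$. Lemma~\ref{lem:norm} therefore applies with $b=1+2\eta$.

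\emph{The concepts have small norm.} Fix $c\in V$ and a nonempty set $S$ of level $k$. Since $\sum_ic_{k,i}=1$, we can write
\[
f_c=\sum_ic_{k,i}\tilde K_{k,i}(c,\cdot)-\eta1_{\{c\}}+\mathrm{err}.
\]
If $k=k^*$ then $\mathrm{err}=0$. Otherwise Lemma~\ref{lem:rates}(3) bounds each of its entries by $2/M_k$, so its Euclidean norm on $S$ is at most $2\sqrt{|S|}/M_k\le\eta$.

For $a\in\R^S$ put $J=\sum_i(|c_{k,i}|/W_k)\,a^\top\tilde K_{k,i}a$, so that $a^\top\Gamma_ka=J+\eta\norm a_2^2$. Cauchy--Schwarz for the form $\tilde K_{k,i}$ on $S\cup\{c\}$ gives
\[
\langle a,\tilde K_{k,i}(c,\cdot)\rangle^2\le(1+\eta)\,a^\top\tilde K_{k,i}a .
\]
Summing over $i$ with Jensen's inequality, and applying Cauchy--Schwarz once more,
\[
|\langle a,f_c\rangle|\le W_k\sqrt{(1+\eta)J}+2\eta\norm a_2\le\sqrt{(1+\eta)W_k^2+4\eta}\;\sqrt{a^\top\Gamma_ka}.
\]
Since $a^\top\Gamma^Sa\ge\omega_k\,a^\top\Gamma_ka$ and $W_k\ge1$, it follows that
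\[
T_S(f_c)\le(1+5\eta)\,W_k^2/\omega_k .
\]
For $k=0$ the right side is $1+5\eta$. For $k\ge1$ we have $|S|>M_{k-1}=B^{2^k}$, and so
\[
T_S(f_c)\le\frac2\eta\,2^k\,81^{2^{k+1}}\le\eta\left(\frac{4\cdot81^2}{\eta^2}\right)^{2^k}\le\eta\,B^{2^k\alpha/2}\le\eta\,|S|^{\alpha/2}.
\]
Lemma~\ref{lem:norm}(2) now gives $\norm{f_c}^2\le1+(5+C_r)\eta$.

\emph{The embedding.} Let $\B$ be the dual of $(\R^V,\norm\cdot)$. Then $\B^*=(\R^V,\norm\cdot)$, so $\B$ is an $r$-Clarkson space. Let $\Phi(x)$ be evaluation at $x$ divided by $1+2\eta$, and let
\[
\Psi(h_{c,s})=\frac{s\,f_c}{\sqrt{1+(5+C_r)\eta}},
\]
choosing one pair $(c,s)$ for each concept. Both maps take values in the respective unit balls. By \eqref{eq:value} and the choice of $\eta$, the margin exceeds $\gamma$.
\end{proof}

\subsection{Proofs of the results on Banach spaces}\label{sec:banachproofs}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
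We use the ideal maximum-margin rule, as in \cite{LL}. After $j$ mistakes, let $w_j$ have minimum norm among all $w\in\B^*$ with $y\,w(x)\ge\gamma$ on those mistakes. It exists by weak$^*$ compactness, and $\norm{w_j}\le1$ by realizability. Predict with the sign of $w_j$.

At the next mistake $(x,y)$ we have $y\,w_j(x)\le0$ and $y\,w_{j+1}(x)\ge\gamma$, so $\norm{w_{j+1}-w_j}\ge\gamma$. The midpoint of $w_j$ and $w_{j+1}$ satisfies the first $j$ constraints, so its norm is at least $\norm{w_j}$. Then \eqref{eq:clarkson} gives $\norm{w_{j+1}}^r\ge\norm{w_j}^r+2(\gamma/2)^r$. This can happen at most $(2/\gamma)^r$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mistake bound is Proposition~\ref{prop:online}. For $r=2$, applying \eqref{eq:clarkson} to the pair $w+w',\,w-w'$ gives the reverse inequality. The parallelogram law therefore holds, the space is Euclidean, and item 1 follows from Theorem~\ref{thm:nuz}.

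Let $r>2$. For each $n\ge2$, take the degree given by Theorem~\ref{thm:metric} for $R=n$. Choose one of the graphs $G_n$ from that theorem with girth large enough for Theorem~\ref{thm:embed} at margin $1-1/n$. Let $\B^{(n)}$ be the resulting space, and let $\B$ be the $\ell_{r'}$-sum of these spaces, where $1/r+1/r'=1$. It is separable, and its dual is the $\ell_r$-sum of their duals. Summing \eqref{eq:clarkson} over $n$ shows that $\B$ is an $r$-Clarkson space.

Suppose that $\B$ has a private learner with $m$ examples at some margin $\gamma<1$. For every $n$ with $1-1/n\ge\gamma$, the class $\H_{G_n,n}$ embeds into $\B$ with margin $\gamma$, and so has a private learner with $m$ examples. Theorem~\ref{thm:metric} gives $m=\Omega(\log^*n)$ for all large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Since $\ell_p^n$ and its dual sit on the diagonals of $S_p^n$ and $S_{p'}^n$, it suffices to treat $S_p^n$. We may assume $p\ne2$. Let $x$ and $w$ lie in the unit balls of $S_p^n$ and $S_{p'}^n$. For complex $a$, obtain $x_a$ by raising the nonzero singular values of $x$ to the power $pa$. Obtain $w_a$ by raising those of $w$ to the power $p'(1-a)$. The function $F(a)=\mathrm{Tr}(w_a^\top x_a)$ is entire, and $F(1/p)=w(x)$. H\"older's inequality for Schatten norms gives $|F|\le1$ on $0\le\mathrm{Re}\,a\le1$. On the line $\mathrm{Re}\,a=1/2$, both $x_a$ and $w_a$ have Frobenius norm at most $1$.

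Change variables to $z=2a$ if $p>2$, and to $z=2(1-a)$ if $p<2$, and index $F$, $x$ and $w$ by $z$. The line $\mathrm{Re}\,a=1/2$ becomes $\mathrm{Re}\,z=1$, and the point $1/p$ becomes $\theta=2/\bar p\in(0,1)$. Let $\pi$ be the harmonic measure of the strip $0\le\mathrm{Re}\,z\le1$ at $\theta$, and let $\Lambda=(2/\gamma)^{1/\theta}$. The function $F(z)\Lambda^{z-\theta}$ is bounded and analytic on the strip, so
\[
w(x)=\int F(z)\Lambda^{z-\theta}\,d\pi(z).
\]
The line $\mathrm{Re}\,z=0$ contributes at most $\Lambda^{-\theta}=\gamma/2$ in absolute value. The real part of the contribution of $\mathrm{Re}\,z=1$ equals $\Lambda^{1-\theta}\langle\Psi(w),\Phi(x)\rangle$, where
\[
\Phi(x)=(x_z)_{\mathrm{Re}\,z=1},\qquad\Psi(w)=\big(\overline{w_z\Lambda^{z-1}}\big)_{\mathrm{Re}\,z=1}.
\]
These lie in the unit ball of the real Hilbert space of matrix-valued functions on that line that are square integrable with respect to $\pi$. Hence $y\,w(x)>\gamma$ implies
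\[
y\,\langle\Psi(w),\Phi(x)\rangle>\tfrac\gamma2\,\Lambda^{\theta-1}=(\gamma/2)^{\bar p/2}.
\]
Each map $x\mapsto x_z$ with $\mathrm{Re}\,z=1$ is continuous, so $\Phi$ is continuous by dominated convergence and its image is compact. Choose a finite-dimensional subspace within distance $\frac12(\gamma/2)^{\bar p/2}$ of every point of this image. Projecting onto it loses at most half of the margin. The projected map does not depend on the data, so Theorem~\ref{thm:nuz} completes the proof.
\end{proof}

\end{document}
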